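\documentclass[1p]{elsarticle}
\usepackage{amsmath,amssymb}
\DeclareMathOperator*{\argmin}{arg\,min}
\def\A{{\mathcal A}}
\def\B{{\mathcal B}}
\def\F{{\mathcal F}}
\def\G{{\mathcal G}}
\def\M{{\mathcal M}}
\def\N{{\mathcal N}}
\def\S{{\mathcal S}}
\def\T{{\mathcal T}}
\def\W{{\mathcal W}}
\def\X{{\mathcal X}}
\def\Y{{\mathcal Y}}
\def\Z{{\mathcal Z}}
\def\hS{\widehat{\Sigma}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newproof{proof}{Proof}
\journal{}

\begin{document}

\begin{frontmatter}

\title{A Short Convergence Proof for the Majorized-Generalized Alternating Direction Method of Multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The majorized and generalized alternating direction method of multipliers (ADMM) solves linearly constrained convex problems with two blocks, each the sum of a nonsmooth and a smooth function. Qin, Xiao and Li established its global convergence for relaxation factors in $(0,2)$ by means of function value estimates, Clarke's generalized Hessian and two separate limit arguments. In this paper, we derive their whole theorem from one comparison of two proximal gradient steps and one quadratic identity. Both descent inequalities are obtained with their original constants, and the second convergence criterion is reduced to the first. The proof also shows that two hypotheses can be deleted and that the lower curvature operators can be replaced by the majorizing ones.
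\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec1}

Let $\X$, $\Y$ and $\Z$ denote finite dimensional real inner product spaces. Let $p:\X\to(-\infty,+\infty]$ and $q:\Y\to(-\infty,+\infty]$ be closed, proper and convex, and let $f:\X\to\mathbb R$ and $g:\Y\to\mathbb R$ be convex with Lipschitz gradients. Given linear maps $\A:\Z\to\X$, $\B:\Z\to\Y$ and a vector $c\in\Z$, we consider the convex composite problem
\begin{equation}\label{pro}
\min_{x\in\X,\,y\in\Y}\big\{p(x)+f(x)+q(y)+g(y)\ \big|\ \A^*x+\B^*y=c\big\}.
\end{equation}
The alternating direction method of multipliers (ADMM) treats the two blocks of (\ref{pro}) one after the other. Gabay \cite{GABAY} identified it with the Douglas-Rachford splitting of the dual problem, and Eckstein \& Bertsekas \cite{ECK} relaxed this splitting by a factor $\rho\in(0,2)$ to obtain the generalized ADMM. In another direction, Li et al. \cite{LST} replaced $f$ and $g$ in the subproblems by quadratic majorants and allowed indefinite proximal terms. Qin et al. \cite{QXL} combined the two devices in an algorithm named MGADMM. Their main result \cite[Theorem 4.1]{QXL} has two parts, each consisting of a descent inequality and a convergence criterion.

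The only proof of this theorem that we know is the original one, which follows the plan of \cite{LST}. It first estimates the distance to a solution through function values and a variational inequality. It then estimates consecutive iterates by a different method, based on Clarke's mean value theorem. Finally, it proves boundedness, optimality of cluster points and uniqueness of the limit once for each part.

Several related methods have been analyzed as well. The closest work is that of Zhang et al. \cite{ZWZ} on the method of \cite{LST}, which has a dual step length in place of $\rho$. They sharpened the first estimate by a three-point inequality for gradients, and followed \cite{LST} for the second. Li et al. \cite{LZX} applied function value estimates to a scheme that relaxes all the variables. Recently, Zhang et al. \cite{ZLZ} wrote the majorized ADMM with $\rho=1$ as a forward-backward iteration in a degenerate metric. Their analysis uses pseudoinverses, a range condition and the Lipschitz continuity of a resolvent. None of these convergence results contains the theorem of \cite{QXL}.

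In this paper, we give a short and elementary proof of the full theorem. The main observation is that the two estimates have the same proof. A Karush-Kuhn-Tucker (KKT) point is a step of the algorithm that does not move. Comparing the current step with this stationary step gives the first estimate, and comparing it with the previous step gives the second. One inequality (Lemma \ref{lemcmp}) makes both comparisons, and one identity accounts for $\rho$ in both. Hence no generalized Hessian, variational inequality or pseudoinverse is needed. Moreover, the hypotheses of the second criterion imply those of the first, so we pass to the limit only once.

We should stress that the individual tools are known. The Lyapunov functions are those of \cite{QXL}, which are modelled on \cite{LST}. The variable $z-\sigma\B^*y$ is the Douglas-Rachford variable of \cite{GABAY,ECK}. The gradient inequality (\ref{three}), which we reprove, is \cite[Lemma 3.2]{ZWZ}, a form of the Baillon-Haddad theorem. Lemma \ref{lemcmp} is a blockwise version, in a possibly indefinite metric, of the usual estimate for a forward-backward step; compare \cite[Proposition 3.5]{ZLZ}. The limit argument is the standard quasi-Fej\'er one \cite{COM}.

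The paper proceeds as follows. Section \ref{sec2} fixes the setting. Section \ref{sec3} recalls the algorithm and proves the basic lemmas. Section \ref{sec4} states and proves the convergence theorem, and section \ref{sec5} concludes.

\section{Preliminaries}\label{sec2}

For a self-adjoint operator $\mathcal K$, possibly indefinite, we write $\|u\|^2_{\mathcal K}:=\langle u,\mathcal Ku\rangle$. As $\nabla f$ and $\nabla g$ are Lipschitz, we can fix self-adjoint operators $\hS_f,\hS_g\succeq0$ such that, for all $x,x'\in\X$ and $y,y'\in\Y$,
\begin{equation}\label{maj}
\begin{aligned}
f(x)&\le\hat f(x;x'):=f(x')+\langle\nabla f(x'),x-x'\rangle+\tfrac12\|x-x'\|^2_{\hS_f},\\
g(y)&\le\hat g(y;y'):=g(y')+\langle\nabla g(y'),y-y'\rangle+\tfrac12\|y-y'\|^2_{\hS_g}.
\end{aligned}
\end{equation}
We also fix any self-adjoint operators $\Sigma_f$ and $\Sigma_g$ with
\begin{equation}\label{order}
0\preceq\Sigma_f\preceq\hS_f\quad\text{and}\quad0\preceq\Sigma_g\preceq\hS_g.
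\end{equation}
In \cite{QXL}, they are lower curvature operators: they are positive semidefinite, and the inequalities (\ref{maj}) are reversed when they replace $\hS_f$ and $\hS_g$. This implies (\ref{order}), which is all that we use.

The KKT system of (\ref{pro}) reads
\begin{equation}\label{KKT}
0\in\partial p(\bar x)+\nabla f(\bar x)+\A\bar z,\qquad
0\in\partial q(\bar y)+\nabla g(\bar y)+\B\bar z,\qquad
\A^*\bar x+\B^*\bar y=c.
\end{equation}
It says that $(\bar x,\bar y)$ is feasible and minimizes the Lagrangian with multiplier $\bar z$. By weak duality, $(\bar x,\bar y)$ then solves (\ref{pro}) and $\bar z$ solves the dual problem
\begin{equation}\label{dual}
\min_{z\in\Z}\big\{\langle c,z\rangle+(p+f)^*(-\A z)+(q+g)^*(-\B z)\big\}.
\end{equation}
Like the theorem of \cite{QXL}, our analysis starts from a KKT point.

\begin{assumption}\label{assum}
The set $\W^*$ of solutions $(\bar x,\bar y,\bar z)$ of (\ref{KKT}) is nonempty.
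\end{assumption}

Apart from first-order optimality conditions, we only need the facts that $\partial p$ and $\partial q$ are monotone and have closed graphs \cite[Section 24]{ROC}.

\section{The majorized and generalized ADMM}\label{sec3}

\subsection{The algorithm and its optimality conditions}

For brevity, we set
$$
\F:=\hS_f+\S,\qquad\G:=\hS_g+\T,\qquad\kappa:=\sigma(2-\rho),
$$
where $\S$, $\T$, $\sigma$ and $\rho$ are the parameters chosen below. The residuals after a full step and after a half step are
$$
r^k:=\A^*x^k+\B^*y^k-c\quad\text{and}\quad s^{k+1}:=\A^*x^{k+1}+\B^*y^k-c.
$$
In this notation, the algorithm of \cite{QXL} takes the following form.

\bigskip
\noindent{\bf Algorithm: MGADMM}
\vskip1mm\hrule\vskip1mm
\noindent{\bf Step 0.} Take $\sigma>0$, $\rho\in(0,2)$ and self-adjoint, possibly indefinite, operators $\S$ and $\T$ with $\F+\sigma\A\A^*\succeq0$ and $\G+\sigma\B\B^*\succeq0$. Take $(x^0,y^0,z^0)\in\operatorname{dom}p\times\operatorname{dom}q\times\Z$.

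\noindent{\bf Step 1.} For $k=0,1,\ldots$, compute
\begin{align*}
x^{k+1}&\in\argmin_x\Big\{p(x)+\hat f(x;x^k)+\tfrac\sigma2\|\A^*x+\B^*y^k-c+z^k/\sigma\|^2+\tfrac12\|x-x^k\|^2_\S\Big\},\\
y^{k+1}&\in\argmin_y\Big\{q(y)+\hat g(y;y^k)+\tfrac\sigma2\|\rho s^{k+1}+\B^*(y-y^k)+z^k/\sigma\|^2+\tfrac12\|y-y^k\|^2_\T\Big\},\\
z^{k+1}&=z^k+\sigma\big(\rho s^{k+1}+\B^*(y^{k+1}-y^k)\big).
\end{align*}
\hrule
\bigskip

Write $\Delta x^k:=x^k-x^{k-1}$, and define $\Delta y^k$ and $\Delta z^k$ in the same way. The optimality conditions of the subproblems are
\begin{align}
0&\in\partial p(x^{k+1})+\nabla f(x^k)+\F\Delta x^{k+1}+\A(z^k+\sigma s^{k+1}),\label{ox}\\
0&\in\partial q(y^{k+1})+\nabla g(y^k)+\G\Delta y^{k+1}+\B z^{k+1}.\label{oy}
\end{align}
Since $r^{k+1}=s^{k+1}+\B^*\Delta y^{k+1}$, the multiplier update has the two equivalent forms
\begin{equation}\label{oz}
\Delta z^{k+1}-\sigma\B^*\Delta y^{k+1}=\sigma\rho s^{k+1},\qquad
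\Delta z^{k+1}+\sigma(\rho-1)\B^*\Delta y^{k+1}=\sigma\rho r^{k+1}.
\end{equation}

\subsection{Some basic lemmas}

From now on, $\{(x^k,y^k,z^k)\}$ is a sequence generated by MGADMM. Given $(\bar x,\bar y,\bar z)\in\W^*$, we write $x_e^k:=x^k-\bar x$, $y_e^k:=y^k-\bar y$ and $z_e^k:=z^k-\bar z$. Following \cite{QXL}, we put
\begin{align*}
\phi_k&:=\tfrac1{\sigma\rho}\|z_e^k+\sigma(\rho-1)\B^*y_e^k\|^2+\|x_e^k\|^2_\F+\|y_e^k\|^2_{\G+\kappa\B\B^*},\\
\theta_k&:=\|\Delta x^k\|^2_{\frac12\Sigma_f+\S}+\|\Delta y^k\|^2_{\frac12\Sigma_g+\T},\qquad
\zeta_k:=\|\Delta y^k\|^2_\G.
\end{align*}

\begin{lemma}\label{lemel}
For all $b,z\in\Z$ and $\alpha,\gamma>0$, we have
\begin{gather}
\tfrac1{\sigma\rho}\|z+\sigma(\rho-1)b\|^2+\kappa\|b\|^2=\tfrac1{\sigma\rho}\|z-\sigma b\|^2+2\langle b,z\rangle,\label{id}\\
\alpha\|b\|^2+\gamma\|z\|^2\ge(\alpha^{-1}+\gamma^{-1})^{-1}\|b-z\|^2.\label{cs}
\end{gather}
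\end{lemma}
\begin{proof}
Both sides of (\ref{id}) expand to $\frac1{\sigma\rho}\big(\|z\|^2+2\sigma(\rho-1)\langle b,z\rangle+\sigma^2\|b\|^2\big)$. In (\ref{cs}), the left side minus the right side equals $\|\alpha b+\gamma z\|^2/(\alpha+\gamma)$.\qed
\end{proof}

The next lemma compares two proximal gradient steps. It is the only place where the majorization (\ref{maj}) enters the analysis.

\begin{lemma}\label{lemcmp}
Suppose that
$$
0\in\partial q(v_i)+\nabla g(u_i)+\G(v_i-u_i)+a_i,\qquad i=1,2,
$$
and let $u:=u_1-u_2$, $v:=v_1-v_2$ and $a:=a_1-a_2$. Then
\begin{equation}\label{cmp}
\|v\|^2_\G-\|u\|^2_\G+2\langle v,a\rangle\le-\|v-u\|^2_{\frac12\hS_g+\T}.
\end{equation}
The same holds with $(p,f,\F,\S)$ in place of $(q,g,\G,\T)$.
\end{lemma}
\begin{proof}
Let $t:=(v-u)/2$ and $d:=\nabla g(u_1)-\nabla g(u_2)$. By convexity and (\ref{maj}),
\begin{align*}
g(u_2)+\langle\nabla g(u_2),u+t\rangle&\le g(u_1+t)\le g(u_1)+\langle\nabla g(u_1),t\rangle+\tfrac12\|t\|^2_{\hS_g},\\
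g(u_1)-\langle\nabla g(u_1),u+t\rangle&\le g(u_2-t)\le g(u_2)-\langle\nabla g(u_2),t\rangle+\tfrac12\|t\|^2_{\hS_g}.
\end{align*}
Adding the two lines and using $u+2t=v$, we find
\begin{equation}\label{three}
-\langle v,d\rangle\le\tfrac14\|v-u\|^2_{\hS_g}.
\end{equation}
The monotonicity of $\partial q$ gives $\langle v,\G(v-u)+a\rangle\le-\langle v,d\rangle$. Therefore
$$
\|v\|^2_\G-\|u\|^2_\G+\|v-u\|^2_\G+2\langle v,a\rangle=2\langle v,\G(v-u)+a\rangle\le\tfrac12\|v-u\|^2_{\hS_g},
$$
which is (\ref{cmp}). The proof for the other block is identical.\qed
\end{proof}

We first compare the current step with a KKT point.

\begin{lemma}\label{lemA}
For every $(\bar x,\bar y,\bar z)\in\W^*$ and $k\ge0$, we have
\begin{equation}\label{A}
\phi_k-\phi_{k+1}\ge\theta_{k+1}+\kappa\|s^{k+1}\|^2.
\end{equation}
\end{lemma}
\begin{proof}
Let $w^k:=z_e^k-\sigma\B^*y_e^k$ and $s:=s^{k+1}$. By (\ref{id}),
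$$
\phi_k=\tfrac1{\sigma\rho}\|w^k\|^2+2\langle\B^*y_e^k,z_e^k\rangle+\|x_e^k\|^2_\F+\|y_e^k\|^2_\G.
$$
We have $w^{k+1}=w^k+\sigma\rho s$ by (\ref{oz}), and $\A^*x_e^{k+1}=s-\B^*y_e^k$. Hence
\begin{align*}
\tfrac1{\sigma\rho}\big(\|w^{k+1}\|^2-\|w^k\|^2\big)+\kappa\|s\|^2&=2\langle s,w^k+\sigma s\rangle\\
&=2\langle\A^*x_e^{k+1},z_e^k+\sigma s\rangle+2\langle\B^*y_e^k,z_e^k\rangle.
\end{align*}
Together, these formulas give
\begin{align*}
\phi_{k+1}-\phi_k+\kappa\|s\|^2={}&\Big[\|x_e^{k+1}\|^2_\F-\|x_e^k\|^2_\F+2\langle x_e^{k+1},\A(z_e^k+\sigma s)\rangle\Big]\\
&+\Big[\|y_e^{k+1}\|^2_\G-\|y_e^k\|^2_\G+2\langle y_e^{k+1},\B z_e^{k+1}\rangle\Big].
\end{align*}
Apply Lemma \ref{lemcmp} to (\ref{ox}) and to (\ref{oy}), taking as the second step the inclusions (\ref{KKT}), that is, $(u_2,v_2,a_2)=(\bar x,\bar x,\A\bar z)$ and $(\bar y,\bar y,\B\bar z)$. The two brackets are the resulting left sides of (\ref{cmp}). By (\ref{order}), their sum is at most $-\theta_{k+1}$.\qed
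\end{proof}

\section{Convergence analysis}\label{sec4}

We now compare the current step with the previous one, again by (\ref{cmp}) and (\ref{id}).

\begin{lemma}\label{lemB}
If $\frac12\hS_g+\T\succeq0$, then for every $k\ge1$,
\begin{equation}\label{B}
\sigma\rho\|s^{k+1}\|^2\ge\sigma\rho\|r^{k+1}\|^2+\kappa\|\B^*\Delta y^{k+1}\|^2+\zeta_{k+1}-\zeta_k.
\end{equation}
\end{lemma}
\begin{proof}
Lemma \ref{lemcmp}, applied to (\ref{oy}) at the indices $k$ and $k-1$, gives
$$
\zeta_{k+1}-\zeta_k+2\langle\B^*\Delta y^{k+1},\Delta z^{k+1}\rangle\le0.
$$
By (\ref{id}) and (\ref{oz}), the last term on the left equals $\sigma\rho\|r^{k+1}\|^2+\kappa\|\B^*\Delta y^{k+1}\|^2-\sigma\rho\|s^{k+1}\|^2$.\qed
\end{proof}

We can now prove the theorem of Qin et al., with weaker hypotheses.

\begin{theorem}\label{main}
Suppose that Assumption \ref{assum} holds. Let $\{(x^k,y^k,z^k)\}$ be generated by MGADMM with any $\rho\in(0,2)$, and let $(\bar x,\bar y,\bar z)\in\W^*$.

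\smallskip\noindent
{\rm({\bf I})} For $\beta\in(0,\frac12)$, set $\mu:=\beta(1-\beta)/(1-2\beta)$, $V_k:=\phi_k+\kappa\mu\|r^k\|^2$ and
\begin{align*}
\delta_k&:=\sigma\|r^{k+1}\|^2+\|\Delta x^{k+1}\|^2_{\F+\beta\kappa\A\A^*}+\|\Delta y^{k+1}\|^2_{\G+\beta\kappa\B\B^*},\\
\xi_k&:=(\sigma+\kappa\mu)\|r^{k+1}\|^2+\|\Delta x^{k+1}\|^2_{\hS_f-\frac12\Sigma_f}+\|\Delta y^{k+1}\|^2_{\hS_g-\frac12\Sigma_g+\beta\kappa\B\B^*}.
\end{align*}
Then, for every $k\ge0$,
\begin{equation}\label{i}
V_k-V_{k+1}\ge\delta_k-\xi_k.
\end{equation}
Suppose in addition that, for some $\beta\in(0,\frac12)$,
\begin{equation}\label{ipd}
\F+\beta\kappa\A\A^*\succ0\quad\text{and}\quad\G+\beta\kappa\B\B^*\succ0,
\end{equation}
and that
\begin{equation}\label{isum}
\sum_{k=1}^\infty\Big(\|\Delta x^k\|^2_{\hS_f}+\|\Delta y^k\|^2_{\hS_g+\kappa\B\B^*}+\|r^k\|^2\Big)<+\infty.
\end{equation}
Then $\{(x^k,y^k)\}$ converges to a solution of (\ref{pro}) and $\{z^k\}$ to a solution of (\ref{dual}).

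\smallskip\noindent
{\rm({\bf II})} Suppose that $\frac12\hS_g+\T\succeq0$. For $\lambda\in(0,1]$, set
\begin{gather*}
\M_f:=\tfrac12\Sigma_f+\S+\tfrac12(1-\lambda)\kappa\A\A^*,\qquad
\N_g:=\tfrac12\Sigma_g+\T+\tfrac{\lambda(2-\rho)}\rho\kappa\B\B^*,\\
U_k:=\phi_k+(1-\lambda)\kappa\|r^k\|^2+\tfrac{\lambda(2-\rho)}\rho\zeta_k.
\end{gather*}
Then, for every $k\ge1$,
\begin{equation}\label{ii}
U_k-U_{k+1}\ge\|\Delta x^{k+1}\|^2_{\M_f}+\|\Delta y^{k+1}\|^2_{\N_g}+(2\lambda-1)\kappa\|r^{k+1}\|^2.
\end{equation}
Suppose in addition that, for some $\lambda\in(\frac12,1]$,
\begin{equation}\label{iipd}
\M_f\succeq0,\qquad\N_g\succ0\qquad\text{and}\qquad\tfrac12\Sigma_f+\S+\kappa\A\A^*\succ0.
\end{equation}
Then (\ref{ipd}) holds with $\beta=\frac14$, and (\ref{isum}) holds. In particular, $\{(x^k,y^k)\}$ converges to a solution of (\ref{pro}) and $\{z^k\}$ to a solution of (\ref{dual}).
\end{theorem}

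\begin{proof}
We shall apply (\ref{cs}) to the two differences
$$
\A^*\Delta x^{k+1}=s^{k+1}-r^k\quad\text{and}\quad\A^*x_e^k=r^k-\B^*y_e^k.
$$

({\bf I}) Since $(1-\beta)^{-1}+\mu^{-1}=\beta^{-1}$, inequality (\ref{cs}) gives
$$
\|s^{k+1}\|^2+\mu\|r^k\|^2\ge\beta\|\A^*\Delta x^{k+1}\|^2,\qquad
(1-\beta)\|\B^*y_e^k\|^2+\mu\|r^k\|^2\ge\beta\|\A^*x_e^k\|^2.
$$
The first bound and (\ref{A}) prove (\ref{i}):
$$
V_k-V_{k+1}\ge\theta_{k+1}+\beta\kappa\|\A^*\Delta x^{k+1}\|^2-\kappa\mu\|r^{k+1}\|^2=\delta_k-\xi_k.
$$
The second bound shows that
\begin{equation}\label{coer}
V_k\ge\tfrac1{\sigma\rho}\|z_e^k+\sigma(\rho-1)\B^*y_e^k\|^2+\|x_e^k\|^2_{\F+\beta\kappa\A\A^*}+\|y_e^k\|^2_{\G+\beta\kappa\B\B^*}.
\end{equation}

Now assume (\ref{ipd}) and (\ref{isum}). Then the right side of (\ref{coer}) is a positive definite quadratic form in $(x_e^k,y_e^k,z_e^k)$. Also $\delta_k,\xi_k\ge0$ and $\sum_k\xi_k<+\infty$. By (\ref{i}), the nonnegative quantity $V_k+\sum_{j\ge k}\xi_j$ drops by at least $\delta_k$ at step $k$. Hence $\delta_k\to0$, and $\{V_k\}$ converges for every choice of $(\bar x,\bar y,\bar z)\in\W^*$. It follows that the iterates are bounded and that $r^k$, $\Delta x^k$ and $\Delta y^k$ tend to zero. By (\ref{oz}), so do $\Delta z^k$ and $s^k$.

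Take a convergent subsequence of the iterates. Since $\partial p$ and $\partial q$ have closed graphs, passing to the limit in (\ref{ox}), (\ref{oy}) and $r^k\to0$ shows that its limit lies in $\W^*$. Choose this limit as $(\bar x,\bar y,\bar z)$. Then the convergent sequence $\{V_k\}$ tends to zero along the subsequence, so $V_k\to0$. By (\ref{coer}), $(x^k,y^k,z^k)\to(\bar x,\bar y,\bar z)$.

({\bf II}) This time we use (\ref{cs}) with $\alpha=\gamma=1$:
$$
\|s^{k+1}\|^2+\|r^k\|^2\ge\tfrac12\|\A^*\Delta x^{k+1}\|^2,\qquad
\|\B^*y_e^k\|^2+\|r^k\|^2\ge\tfrac12\|\A^*x_e^k\|^2.
$$
Multiply the first bound by $(1-\lambda)\kappa$, multiply (\ref{B}) by $\lambda(2-\rho)/\rho$, and add both to (\ref{A}). The terms in $\|s^{k+1}\|^2$ cancel, leaving
\begin{align*}
\phi_k-\phi_{k+1}+(1-\lambda)\kappa\|r^k\|^2\ge{}&\|\Delta x^{k+1}\|^2_{\M_f}+\|\Delta y^{k+1}\|^2_{\N_g}\\
&+\lambda\kappa\|r^{k+1}\|^2+\tfrac{\lambda(2-\rho)}\rho(\zeta_{k+1}-\zeta_k),
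\end{align*}
which is (\ref{ii}).

Now assume (\ref{iipd}) with $\lambda>\frac12$. We have $\M_f\succeq0$ and $\G\succeq\frac12\hS_g+\T\succeq0$. The form of $\M_f$ is positive definite on $\ker\A^*$ by the last condition in (\ref{iipd}). The form of $\G$ is positive definite on $\ker\B^*$, where it dominates that of $\N_g$. Therefore
\begin{equation}\label{eps}
\M_f+\varepsilon\A\A^*\succ0\quad\text{and}\quad\G+\varepsilon\B\B^*\succ0\qquad\text{for all }\varepsilon>0.
\end{equation}
As $\F+\frac14\kappa\A\A^*\succeq\M_f+\frac14(2\lambda-1)\kappa\A\A^*$, this proves (\ref{ipd}) with $\beta=\frac14$.

Finally, $\G\succeq0$ and the second bound above give
$$
U_k\ge\|x_e^k\|^2_\F+(1-\lambda)\kappa\big(\|\B^*y_e^k\|^2+\|r^k\|^2\big)\ge\|x_e^k\|^2_{\M_f}\ge0.
$$
So each of the three nonnegative terms on the right of (\ref{ii}) is summable. Thus $\{r^k\}$ and $\{\Delta y^k\}$ are square summable, and so is $\A^*\Delta x^k=r^k-r^{k-1}-\B^*\Delta y^k$. By (\ref{eps}), $\{\Delta x^k\}$ is square summable too. This proves (\ref{isum}), and part ({\bf I}) applies.\qed
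\end{proof}

Theorem \ref{main} contains all of \cite[Theorem 4.1]{QXL}. Indeed, (\ref{i}) and (\ref{ii}) are the two inequalities stated there, once $r^{k+1}$ in $\delta_k$ and $\xi_k$ is expressed through (\ref{oz}). The criterion in ({\bf I}) is the same. The criterion in ({\bf II}) omits two hypotheses of \cite{QXL}, namely
$$
\hS_f+\S\succeq0\quad\text{and}\quad\tfrac12\Sigma_g+\T+\kappa\B\B^*\succ0.
$$
Under either criterion the iterates exist and are unique, because (\ref{ipd}) and $\beta\kappa<\sigma$ make both subproblems strongly convex. Moreover, (\ref{order}) permits $\Sigma_f=\hS_f$ and $\Sigma_g=\hS_g$ even when $f$ and $g$ are not quadratic. Zhang et al. \cite{ZWZ} obtained this improvement for the method of \cite{LST}. With this choice and $\rho=\lambda=1$, part ({\bf II}) gives \cite[Theorem 3.1(a)]{ZWZ} for the unit step length.

We close with an example showing that $\lambda=\frac12$ cannot be admitted in (\ref{iipd}). Take $\X=\Y=\Z=\mathbb R$, and let $p,q,f,g,\hS_f,\hS_g,\B$ and $c$ vanish. Let $\A=\T=\sigma=1$. Part ({\bf II}) gives convergence whenever $\S>-(2-\rho)/4$, while its version in \cite{QXL} requires $\S\ge0$. For $\S=-(2-\rho)/4$, condition (\ref{iipd}) holds with $\lambda=\frac12$, but the divergent sequence $(x^k,y^k,z^k)=(-1)^k(2,0,\rho)$ satisfies (\ref{ox})--(\ref{oz}). This is the threshold found by He et al. \cite{HMY} for the proximal augmented Lagrangian method; see Jiang et al. \cite{JWC} for the generalized ADMM without majorization.

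\section{Conclusions}\label{sec5}

The convergence theorem for MGADMM rests on two estimates that were originally proved by different techniques. In this paper, we obtained both from the comparison inequality (\ref{cmp}) and the identity (\ref{id}), applied first to the errors and then to the increments of the iterates. We also reduced the second convergence criterion to the first. The resulting proof is elementary, keeps all the constants of \cite{QXL}, and covers a larger class of indefinite proximal terms.

\end{document}
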